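# Bounded Convex Losses: Optimal Regret and Sample Complexity without a Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex losses with values in $[0,1]$ can be learned without any bound on their gradients. On a convex body in $\mathbb R^d$, continuous exponential weights has regret $O(\sqrt{dT\log T})$ over $T$ rounds. We determine the optimal rate in this model. Over bodies that lie between two concentric balls with ratio of radii $\kappa\ge2$, the worst-case minimax regret is, up to absolute constants,
$$\min\Big\{T,\ \sqrt{dT},\ d^{1/4}\sqrt{\kappa T},\ (\kappa T)^{2/3}\Big\}.$$
The same expression divided by $T$ is the optimal excess loss in stochastic optimization. In particular, the logarithm can be removed on every convex body, and the optimal dimension-free regret grows as $T^{2/3}$, although bounded linear losses admit $\sqrt T$. We also obtain regret $O(\sqrt{\nu T})$ from any $\nu$-self-concordant barrier, and tight rates for the Euclidean ball, the $\ell_1$ ball, the cube and the simplex.

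## 1 Introduction

Guarantees for online and stochastic convex optimization are usually stated in terms of a diameter and a Lipschitz constant. A weaker assumption is that the losses take values in $[0,1]$. It involves no norm, it is invariant under affine changes of coordinates, and it is common in bandit optimization (Flaxman et al., 2005; Lattimore, 2024). It also permits losses that are arbitrarily steep near the boundary of the domain. This has real consequences: Feldman (2016) showed that empirical risk minimization can then fail at every sample size, even in two dimensions.

Three standard methods apply to such losses on a convex body $K\subset\mathbb R^d$. Continuous exponential weights, which goes back to Cover (1991), has regret $O(\sqrt{dT\log T})$; see Narayanan and Rakhlin (2010) and Bubeck (2011). Regularization by a $\nu$-self-concordant barrier gives $O(\sqrt{\nu T\log T})$; see Abernethy et al. (2008b) and Rakhlin and Sridharan (2015). Finally, suppose $K$ lies between centered balls of radii $1$ and $\kappa$. The losses are then $O(1/\delta)$-Lipschitz on $(1-\delta)K$ (Flaxman et al., 2005), and gradient descent on this smaller set (Zinkevich, 2003) gives the dimension-free bound $O(\sqrt\kappa\,T^{3/4})$.

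The classical lower bounds use linear losses. They are of order $\min\{\kappa,\sqrt d\}\sqrt T$ for large $T$, and match none of these guarantees. In the Lipschitz model, linear losses are the hardest convex losses (Abernethy et al., 2008a). That reduction is unavailable here, because the linearization of a bounded loss need not be bounded. **What is the optimal regret when the losses are only known to be convex and bounded?**

Other work on non-Lipschitz losses makes structural assumptions. Antonakopoulos et al. (2020) and Zhou et al. (2020) require Lipschitz continuity relative to a given metric or regularizer. Orseau et al. (2017) and Neyman and Roughgarden (2023) treat particular logarithmic losses on the simplex. For general bounded convex losses, we know of no regret bounds better than the three above.

We answer the question up to absolute constants, in terms of the dimension, the roundness and the horizon. Put
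$$r(d,\kappa,T)=\min\Big\{T,\ \sqrt{dT},\ d^{1/4}\sqrt{\kappa T},\ (\kappa T)^{2/3}\Big\}.$$
On every $\kappa$-round body, a deterministic algorithm that sees one subgradient per round has regret at most $41\,r(d,\kappa,T)$. For all $d\ge2$ and $\kappa\ge2$, there is one such body on which every algorithm has regret at least $r(d,\kappa,T)/144$ at every horizon.

When $\kappa\le\sqrt d$, the optimal regret is therefore of order $(\kappa T)^{2/3}$ throughout the range $\kappa^2\le T\le d^{3/2}/\kappa$. After that it grows as $\sqrt T$, with a coefficient proportional to the *fourth* root of the dimension. Roundness within a constant factor does not make a body as easy as a ball. The Euclidean ball has regret $\Theta(\sqrt T)$ in every dimension, while a body within a factor of two of it can force $\Omega(T^{2/3})$.

| Domain | Earlier methods | This paper |
|---|---|---|
| Worst body in $\mathbb R^d$; cube; simplex | $O(\sqrt{dT\log T})$ | $\Theta(\sqrt{dT})$ |
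| Worst $\kappa$-round body, $T\le d^{3/2}/\kappa$ | $O(\min\{\sqrt{dT\log T},\sqrt\kappa\,T^{3/4}\})$ | $\Theta((\kappa T)^{2/3})$ |
| Worst $\kappa$-round body, $T\ge d^{3/2}/\kappa$ | $O(\min\{\sqrt{dT\log T},\sqrt\kappa\,T^{3/4}\})$ | $\Theta(d^{1/4}\sqrt{\kappa T})$ |
| Any body with a $\nu$-barrier | $O(\sqrt{\nu T\log T})$ | $O(\sqrt{\nu T})$ |
| Euclidean ball | $O(\sqrt{T\log T})$ | $\Theta(\sqrt T)$ |

*Table 1: Regret for convex losses with values in $[0,1]$, for $2\le\kappa\le\sqrt d$. The trivial cap $T$ is omitted.*

Our lower bounds use independent, identically distributed losses, so the stochastic problem is settled too. Its worst-case sample complexity at accuracy $\delta$ is of order $\min\{d/\delta^2,\ \kappa\sqrt d/\delta^2,\ \kappa^2/\delta^3\}$. We also find that the $\ell_1$ ball has regret $\Theta(\sqrt{T\log d})$, although its facets are simplices, which have regret $\Theta(\sqrt{dT})$.

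Both directions rest on one fact: a very steep bounded loss must push the learner toward the center of the body. In the lower bound, a frequent shallow loss cancels this push and leaves only the noise of the rare steep losses. Hazan et al. (2014) use such a cancellation in their lower bounds for logistic regression. In the upper bound, small regret against the center forces the *total* steepness to be $O(T)$. Related self-bounding arguments on the simplex appear in Orseau et al. (2017) and Neyman and Roughgarden (2023). To use this budget on a general body, we construct bounded regularizers whose cost per round is linear in the steepness rather than quadratic. We do so by averaging barriers over dilations of the body.

Section 2 fixes the models and collects the tools. Sections 3 and 4 contain the lower and upper bounds, and Section 5 supplies the deferred proofs. Section 6 lists what remains open.

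## 2 Setting and Background

A *convex body* is a compact convex set $K\subset\mathbb R^d$ with nonempty interior. A *loss* is a continuous convex function $f:K\to[0,1]$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $(s)_+=\max\{s,0\}$.

We call $K$ *$\kappa$-round* if $B\subseteq K\subseteq\kappa B$ after an invertible affine change of coordinates. Such a change affects neither of the problems below.

### 2.1 Stochastic Optimization

The learner receives $T$ independent losses from an unknown distribution and outputs a point $\hat x\in K$. With $L(x)=\mathbf E f(x)$, its *excess loss* is $\mathbf E L(\hat x)-\min_K L$. We denote the minimax excess loss by $E_T(K)$. The learner may be randomized and sees the sampled functions in full.

### 2.2 Online Optimization

In round $t=1,\dots,T$, the learner chooses $\hat x_t\in K$ and then observes a loss $f_t$. Its regret is
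$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(\hat x_t)-\min_{u\in K}\sum_{t=1}^T f_t(u).$$
We denote the minimax expected regret by $V_T(K)$. The learner knows $K$ and $T$. Averaging the points played by an online algorithm (Cesa-Bianchi et al., 2004) gives
$$T\,E_T(K)\le V_T(K)\le T.\tag{1}$$

### 2.3 Information-theoretic Tools

We use the following form of Assouad's lemma. Appendix A contains its short proof.

**Lemma 1.** *Let $q\in(0,1]$ and $\beta\in(0,\frac12]$ satisfy $qT\beta^2\le k/16$, and let $\sigma$ be uniform on $\{\pm1\}^k$. Given $\sigma$, draw $T$ independent observations as follows. With probability $q$, the observation is a pair $(I,\xi)$, where $I$ is uniform on $\{1,\dots,k\}$ and $\xi\in\{\pm1\}$ has conditional mean $\beta\sigma_I$. Otherwise it is a separate symbol whose law does not depend on $\sigma$. Then every randomized estimator $y\in\mathbb R^k$ satisfies*
$$\mathbf E\,\#\{i:\sigma_iy_i\le0\}\ge k/4.$$

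### 2.4 Barriers

Let $F$ be a convex $C^3$ function on $\operatorname{int}K$ that tends to infinity at the boundary, and put $\|v\|_x^2=v^\top\nabla^2F(x)v$. It is a *$\nu$-self-concordant barrier* if $|\nabla^3F(x)[v,v,v]|\le2\|v\|_x^3$ and $|\langle\nabla F(x),v\rangle|\le\sqrt\nu\|v\|_x$ for all $x$ and $v$.

**Fact 2** (Nesterov and Nemirovskii, 1994; Nesterov, 2004, Chapter 4). *Such a barrier has the following properties at every $x\in\operatorname{int}K$.*

1. *If $\|v\|_x\le1$, then $x+v\in K$.*
2. *If $x+v\in\operatorname{int}K$, then $F(x+v)\ge F(x)+\langle\nabla F(x),v\rangle+\omega(\|v\|_x)$, where $\omega(s)=s-\log(1+s)$.*
3. *If $y\in K$ and $0\le\alpha<1$, then $F(x+\alpha(y-x))\le F(x)-\nu\log(1-\alpha)$.*

Every convex body in $\mathbb R^d$ has a $d$-self-concordant barrier (Lee and Yue, 2021). For the Euclidean ball, $-\log(1-|x|^2)$ is a $1$-self-concordant barrier.

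## 3 Lower Bounds for Bounded Convex Losses

We first treat stochastic optimization on round bodies, then the standard domains, and finally transfer the bounds to the online setting.

### 3.1 Lower Bound for Stochastic Optimization on Round Bodies

**Theorem 3.** *For all $d\ge2$ and $\kappa\ge2$, there is a centrally symmetric body $K\subset\mathbb R^d$ with $B\subseteq K\subseteq\kappa B$ such that*
$$T\,E_T(K)\ge r(d,\kappa,T)/144\qquad\text{for every }T\ge1.$$

The idea is to place a small $k$-dimensional cube, of half-width $\epsilon\approx\kappa/\sqrt k$, on the boundary of $K$. A loss that varies by a constant across this cube has slope of order $1/\epsilon$. To stay bounded on $K$, it must also fall off at that rate toward the center. We draw such losses with probability of order $\epsilon$, so a bounded linear loss can cancel their inward slope. The learner must then estimate $k$ signs from about $\epsilon T$ informative samples.

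> **The body.** Let $J\ge1$ be the largest integer with $2^{J+1}-2\le d$. Choose disjoint blocks of coordinates of sizes $2,4,\dots,2^J$. In a block of size $k+1$, name the coordinates $(z,y_1,\dots,y_k)$ and put $\epsilon=\min\{1,\kappa/(2\sqrt k)\}$. Let $K$ consist of the points of $\kappa B$ that satisfy, in every block,
> $$|z|\le\tfrac32,\qquad |y_i|+2|z|\le3+\epsilon\quad(i=1,\dots,k).$$
>
> **The losses.** Fix one block and put $D(x)=3-2z$. For $1\le i\le k$ and $\xi\in\{\pm1\}$, define
> $$f_0(x)=\frac{D(x)}6,\qquad f_{i,\xi}(x)=\frac{(\epsilon-\xi y_i-D(x))_+}{2\epsilon}.$$
>
> **The distribution.** Given $\sigma\in\{\pm1\}^k$ and $\beta\in(0,\frac12]$, draw $f_0$ with probability $3/4$. With probability $\epsilon/4$, draw $f_{I,\xi}$, where $(I,\xi)$ is distributed as in Lemma 1. Otherwise draw the zero function.

The body is symmetric and contains $B$. Let $L_\sigma$ be the expected loss. The next lemma, proved in Section 5.1, says that every wrong sign is costly.

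**Lemma 4.** *The functions $f_0$ and $f_{i,\xi}$ are losses on $K$, and every $x\in K$ satisfies*
$$L_\sigma(x)-\min_KL_\sigma\ge\frac{\beta\epsilon}{8k}\,\#\{i:\sigma_iy_i\le0\}.$$

*Proof of Theorem 3.* Let $n=\min\{d,(\kappa T)^{2/3}\}$. The available values of $k$ are $1,3,7,\dots,2^J-1$. Consecutive values differ by a factor of at most three. The last is at least $d/5$, because $d\le2^{J+2}-3$. Hence some block has $n/5\le k\le n$, and we use that block.

Take $\beta=\frac12\min\{1,\sqrt{k/(\epsilon T)}\}$. Lemma 1 applies with $q=\epsilon/4$. By Lemma 4, the excess loss of any learner, averaged over $\sigma$, is at least $\beta\epsilon/32$. Thus
$$T\,E_T(K)\ge\frac1{64}\min\{\epsilon T,\sqrt{k\epsilon T}\}
=\frac1{64}\min\Big\{T,\ \frac{\kappa T}{2\sqrt k},\ \sqrt{kT},\ k^{1/4}\sqrt{\kappa T/2}\Big\}.$$

We compare the last three terms with $r=r(d,\kappa,T)$. Since $k\le(\kappa T)^{2/3}$, the second term is at least $r/2$. Moreover,
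$$\sqrt{nT}=\min\Big\{\sqrt{dT},\sqrt{T\cdot(\kappa T)^{2/3}}\Big\}\ge r,\qquad
n^{1/4}\sqrt{\kappa T}=\min\Big\{d^{1/4}\sqrt{\kappa T},(\kappa T)^{2/3}\Big\}\ge r.$$
As $k\ge n/5$, the third and fourth terms are both at least $r/\sqrt5$. The theorem follows from $64\sqrt5<144$. ∎

### 3.2 Lower Bounds for Standard Domains

The first case below is the classical bound for linear losses. The second uses nonlinear losses. Both are proved in Section 5.2.

**Proposition 5.** *We have $T\,E_T(K)\ge\frac1{32}\min\{T,\sqrt{kT}\}$ in each of the following cases:*

1. *Some linear map sends $K$ onto $[-1,1]^k$.*
2. *$K$ is a $d$-dimensional simplex and $k=\lceil d/2\rceil$.*

The first case covers the Euclidean ball with $k=1$ and the cube with $k=d$. It covers the $\ell_1$ ball with $k=1+\lfloor\log_2d\rfloor$: send $2^{k-1}$ basis vectors to representatives of the antipodal pairs of vertices of $[-1,1]^k$, and send the others to zero.

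### 3.3 Lower Bounds for Online Optimization

Inequality (1) immediately gives the following.

**Corollary 6.** *Theorem 3 and Proposition 5 hold with $V_T(K)$ in place of $T\,E_T(K)$.*

## 4 Upper Bounds for Bounded Convex Losses

A single algorithm, run with different regularizers, matches all of these lower bounds.

**Theorem 7.** *With a suitable choice of origin and parameters, Algorithm 1 has the following guarantees for every sequence of losses on $K\subset\mathbb R^d$.*

- *(a) If $K$ has a $\nu$-self-concordant barrier, then $\mathrm{Regret}_T\le1+40\sqrt{\nu T}$. One may always take $\nu=d$.*
- *(b) If $K$ is $\kappa$-round, then $\mathrm{Regret}_T\le1+33\,d^{1/4}\sqrt{\kappa T}$.*
- *(c) If $K$ is a centrally symmetric polytope with $N$ vertices, then $\mathrm{Regret}_T\le1+33\sqrt{T\log N}$.*
- *(d) If $K$ is $\kappa$-round, then $\mathrm{Regret}_T\le1+10(\kappa T)^{2/3}$.*

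Combining this theorem with (1) and Section 3 gives the rates announced in the introduction.

**Corollary 8.** *For $d\ge2$, $\kappa\ge2$ and $T\ge1$,*
$$\frac{r(d,\kappa,T)}{144}\le\sup_K T\,E_T(K)\le\sup_KV_T(K)\le41\,r(d,\kappa,T),$$
*where the suprema are over $\kappa$-round bodies in $\mathbb R^d$. For $0<\delta<1/144$, the worst-case number of samples needed for excess loss $\delta$ is*
$$\Theta\Big(\min\Big\{\frac d{\delta^2},\ \frac{\kappa\sqrt d}{\delta^2},\ \frac{\kappa^2}{\delta^3}\Big\}\Big).$$
*Both $V_T(K)$ and $T\,E_T(K)$ are of order $\sqrt T$ on the Euclidean ball, $\min\{T,\sqrt{T\log d}\}$ on the $\ell_1$ ball, and $\min\{T,\sqrt{dT}\}$ on the cube and the simplex.*

To describe the algorithm, assume $0\in\operatorname{int}K$ and define
$$h(g)=\max_{y\in K}\langle g,y\rangle,\qquad S(g,x)=h(g)-\langle g,x\rangle.$$
We call $h(g)$ the *steepness* of $g$, and $S(g,x)\ge0$ its *slack* at $x\in K$. If $g$ is a subgradient of a loss $f$ at $x$, then $\langle g,y-x\rangle\le f(y)-f(x)\le1$ for all $y\in K$. Therefore
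$$S(g,x)\le1.\tag{2}$$
The same holds for $\alpha g$ when $0\le\alpha\le1$.

The algorithm is follow-the-regularized-leader with clipped subgradients. Clipping is a standard device (see, e.g., Cutkosky, 2019), and here we clip the steepness. The played point is shrunk slightly so that a subgradient exists.

> **Algorithm 1: Regularized leader with clipped steepness**
>
> **Input:** a lower semicontinuous convex function $R:K\to[0,H]$, a step size $\eta>0$ and a threshold $\Lambda>0$. Put $\theta=T/(T+1)$.
>
> For $t=1,\dots,T$:
> 1. Let $x_t$ minimize $G_t(x)=R(x)+\eta\sum_{s<t}\langle g_s,x\rangle$ over $K$.
> 2. Play $\theta x_t$, and obtain a subgradient $\tilde g_t$ of $x\mapsto f_t(\theta x)$ at $x_t$.
> 3. Set $g_t=\alpha_t\tilde g_t$, where $\alpha_t=\Lambda/\max\{\Lambda,h(\tilde g_t)\}$.

The first lemma shows that we can afford a stability cost that is linear in the steepness. Its proof, in Section 5.3, bounds the total steepness through the linearized regret against the origin.

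**Lemma 9.** *Suppose that for some $\gamma\ge0$, all rounds $t$ and all $y\in K$,*
$$\eta\langle g_t,x_t-y\rangle-\big(G_t(y)-G_t(x_t)\big)\le\eta\gamma\,\big(1+h(g_t)\big).\tag{3}$$
*Then $\mathrm{Regret}_T\le1+H/\eta+6T(\gamma+1/\Lambda)$.*

We next give a condition on $R$ that implies (3). Some of our regularizers may be nondifferentiable, so we work with the second difference
$$\Delta R(x,v)=R(x+v)+R(x-v)-2R(x).$$
Call a lower semicontinuous convex function $R$ on $K$ *adapted* if
$$\langle g,v\rangle^2\le S(g,x)\,\big(S(g,x)+h(g)\big)\,\Delta R(x,v)\qquad\text{whenever }g\in\mathbb R^d\text{ and }x\pm v\in K.\tag{4}$$
Near a supporting hyperplane, (4) asks for curvature proportional to the inverse slack. A barrier has curvature at least the inverse *squared* slack, and this forces it to be unbounded. Condition (4) is weak enough to allow a bounded regularizer, yet strong enough for our purposes.

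**Lemma 10.** *Let $R:K\to[0,H]$ be adapted. With $\eta=\frac1{11}\sqrt{H/T}$ and $\Lambda=1/(18\eta)$, Algorithm 1 has regret at most $1+23\sqrt{HT}$.*

**Lemma 11.** *An adapted regularizer $R:K\to[0,H]$ exists in each of the following cases.*

- *(a) $K$ has a $\nu$-self-concordant barrier minimized at the origin, and $H=3\nu$.*
- *(b) $B\subseteq K\subseteq\kappa B$, and $H=2\kappa\sqrt d$.*
- *(c) $K=-K$ is a polytope with $N$ vertices, and $H=2\log N$.*

These lemmas are proved in Sections 5.4 and 5.5.

*Proof of Theorem 7.* Parts (a)–(c) follow from Lemmas 10 and 11 after an affine change of coordinates.

For (d), assume $B\subseteq K\subseteq\kappa B$, and take $R(x)=|x|^2/2$ and $H=\kappa^2/2$. Strong convexity gives $G_t(y)-G_t(x_t)\ge|y-x_t|^2/2$, so the left side of (3) is at most $\eta^2|g_t|^2/2$. Since $B\subseteq K$, we have $|g_t|\le h(g_t)\le\Lambda$. Hence (3) holds with $\gamma=\eta\Lambda/2$. Choose $\Lambda=(T/\kappa^2)^{1/3}$ and $\eta=\Lambda^{-2}$. Lemma 9 then gives
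$$\mathrm{Regret}_T\le1+\frac{\kappa^2\Lambda^2}2+\frac{9T}\Lambda\le1+10(\kappa T)^{2/3}.\qquad∎$$

## 5 Proofs

### 5.1 Proof of Lemma 4

All the functions are continuous, convex and nonnegative on $K$. The constraint $|z|\le3/2$ gives $0\le D(x)\le6$, so $f_0\le1$. The other constraints give
$$-\xi y_i\le3+\epsilon-2|z|\le\epsilon+D(x),$$
so $f_{i,\xi}\le1$.

By the choice of probabilities,
$$L_\sigma(x)=\frac{D(x)}8+\frac18\,\mathbf E\big(\epsilon-\xi y_I-D(x)\big)_+=\frac18\,\mathbf E\max\{D(x),\ \epsilon-\xi y_I\}.\tag{5}$$
Let $u$ have $z=3/2$ and $y=\epsilon\sigma$ in the chosen block, and zeros elsewhere. It satisfies all the linear constraints, and $|u|^2\le9/4+\kappa^2/4\le\kappa^2$. Thus $u\in K$, and (5) gives $L_\sigma(u)=(1-\beta)\epsilon/8$.

Now take any $x\in K$ and write $s_i=\sigma_iy_i$. Since $D(x)\ge0$, the conditional expectation of the maximum in (5), given $I=i$, is at least
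$$\frac{1+\beta}2(\epsilon-s_i)_++\frac{1-\beta}2(\epsilon+s_i)_+\ \ge\ (1-\beta)\epsilon+\beta(\epsilon-s_i)_+.$$
Here we used $(\epsilon-s_i)_++(\epsilon+s_i)_+\ge2\epsilon$. The last term is at least $\beta\epsilon$ when $s_i\le0$. Averaging over $i$ and subtracting $L_\sigma(u)$ proves the lemma. ∎

### 5.2 Proof of Proposition 5

We apply Lemma 1 with $q=1$ and $\beta=\frac14\min\{1,\sqrt{k/T}\}$. In both cases we define losses $f_{i,\xi}$ and a map $y:K\to[-1,1]^k$ such that $L_\sigma=\mathbf Ef_{I,\xi}$ satisfies
$$L_\sigma(x)\ge\frac12-\frac\beta{2k}\sum_i\sigma_iy_i(x),\qquad\min_KL_\sigma\le\frac{1-\beta}2.\tag{6}$$
Then $L_\sigma(x)-\min_KL_\sigma\ge\frac\beta{2k}\#\{i:\sigma_iy_i(x)\le0\}$. Lemma 1 gives $E_T(K)\ge\beta/8$, which is the claim.

**Case 1.** Let $y$ be the given linear map, and put $f_{i,\xi}=(1-\xi y_i)/2$. The first part of (6) holds with equality. The second follows by choosing $x$ with $y(x)=\sigma$.

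**Case 2.** Label $2k\le d+1$ of the barycentric coordinates as $x_{i,\xi}$. Put
$$c_{i,\xi}=\min\{1,kx_{i,\xi}\},\qquad f_{i,\xi}=1-c_{i,\xi},\qquad y_i=c_{i,1}-c_{i,-1}.$$
Then
$$L_\sigma(x)=1-\frac1{2k}\sum_{i,\xi}c_{i,\xi}-\frac\beta{2k}\sum_i\sigma_iy_i.$$
The first part of (6) follows from $\sum_{i,\xi}c_{i,\xi}\le k$. For the second, take $x_{i,\sigma_i}=1/k$ for every $i$. ∎

### 5.3 Proof of Lemma 9

The regret never exceeds $T$, so we may assume $\gamma\le1/2$ and $H/\eta\le T$. Let $A=\sum_{t=1}^T(1+h(g_t))$.

**Step 1: The linearized regret.** Inequality (3), applied with $y$ a minimizer of $G_{t+1}$, gives
$$\eta\langle g_t,x_t\rangle\le\min_KG_{t+1}-\min_KG_t+\eta\gamma(1+h(g_t)).$$
We sum over $t$, and use $\min_KG_1\ge0$ and $\min_KG_{T+1}\le H+\eta\sum_t\langle g_t,u\rangle$. This yields
$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac H\eta+\gamma A\qquad\text{for all }u\in K.\tag{7}$$

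**Step 2: The total steepness.** By (2), $h(g_t)\le1+\langle g_t,x_t\rangle$. Taking $u=0$ in (7), we obtain
$$A\le2T+\frac H\eta+\gamma A\le3T+\frac A2.$$
Hence $A\le6T$.

**Step 3: The original losses.** Fix $u\in K$. The difference $f_t(\theta x_t)-f_t(\theta u)$ is at most $\langle\tilde g_t,x_t-u\rangle$, and it is also at most $1$. Averaging these two bounds with weights $\alpha_t$ and $1-\alpha_t$ gives
$$f_t(\theta x_t)-f_t(\theta u)\le\langle g_t,x_t-u\rangle+1-\alpha_t\le\langle g_t,x_t-u\rangle+\frac{h(g_t)}\Lambda.$$
The last inequality holds because $h(g_t)=\Lambda$ whenever $\alpha_t<1$. By convexity,
$$f_t(\theta u)\le\theta f_t(u)+(1-\theta)f_t(0)\le f_t(u)+1/T.$$
Summing and using (7), the regret against $u$ is at most $1+H/\eta+(\gamma+1/\Lambda)A$. Step 2 completes the proof. ∎

### 5.4 Proof of Lemma 10

If $\eta>1/18$, the claimed bound exceeds $T$. So assume $\eta\le1/18$. Fix a round $t$ and put $W=9(1+h(g_t))$. Then
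$$\eta W\le9\eta+9\eta\Lambda\le1.$$
For $y\in K$, let $\tau=\langle g_t,x_t-y\rangle$. We show that the left side of (3) is at most $\eta^2W/4$. This is clear if $\tau\le0$.

**Case 1: $0<\tau\le1$.** Put $x=(x_t+y)/2$ and $v=(x_t-y)/2$. Then $\langle g_t,v\rangle=\tau/2$, and by (2),
$$S(g_t,x)=S(g_t,x_t)+\tau/2\le3/2.$$
Since $G_t(x)\ge G_t(x_t)$ and $G_t-R$ is linear, condition (4) gives
$$G_t(y)-G_t(x_t)\ge\Delta G_t(x,v)=\Delta R(x,v)\ge\frac{\tau^2/4}{\frac32\big(\frac32+h(g_t)\big)}\ge\frac{\tau^2}W.$$
The left side of (3) is therefore at most $\eta\tau-\tau^2/W\le\eta^2W/4$.

**Case 2: $\tau>1$.** Apply the last display to $y'=x_t+(y-x_t)/\tau$, for which $\langle g_t,x_t-y'\rangle=1$. By convexity,
$$G_t(y)-G_t(x_t)\ge\tau\big(G_t(y')-G_t(x_t)\big)\ge\tau/W\ge\eta\tau.$$
So the left side of (3) is nonpositive.

Thus (3) holds with $\gamma=9\eta/4$. Lemma 9 gives
$$\mathrm{Regret}_T\le1+\frac H\eta+\frac{243}2\eta T\le1+23\sqrt{HT}.\qquad∎$$

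### 5.5 Proof of Lemma 11

Fix $x,v$ with $x\pm v\in K$, and fix $g\in\mathbb R^d$. Write $S=S(g,x)$ and $h=h(g)$. Since $|\langle g,v\rangle|\le S$, condition (4) is trivial when $S=0$. Assume $S>0$, so that $g\ne0$ and $h>0$.

For $\lambda>0$, the slack of $g$ at $x$ in the dilated body $(1+\lambda)K$ is $S+\lambda h$. Define
$$\tau_\lambda=\frac{|\langle g,v\rangle|}{S+\lambda h}\in[0,1).$$
Direct integration gives $\int_0^1\tau_\lambda^2\,d\lambda=\langle g,v\rangle^2/(S(S+h))$. Hence (4) is equivalent to
$$\Delta R(x,v)\ge\int_0^1\tau_\lambda^2\,d\lambda.\tag{8}$$

#### 5.5.1 Bodies with a barrier

Normalize the barrier so that $\min F=F(0)=0$, and define
$$F_\lambda(y)=F\Big(\frac y{1+\lambda}\Big),\qquad R(y)=2\int_0^1F_\lambda(y)\,d\lambda\qquad(y\in K).$$
By Fact 2(3), $0\le F_\lambda\le\nu\log(1+1/\lambda)$ on $K$. Therefore
$$0\le R\le4\nu\log2\le3\nu.$$
The function $R$ is convex, and it is continuous by dominated convergence.

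Put $x'=x/(1+\lambda)$ and $v'=v/(1+\lambda)$. Fact 2(1) implies $|\langle g,v'\rangle|\le\|v'\|_{x'}\,S(g,x')$. As $S(g,x')=(S+\lambda h)/(1+\lambda)$, this says that $\|v'\|_{x'}\ge\tau_\lambda$. Adding the inequalities of Fact 2(2) for $v'$ and $-v'$ gives
$$\Delta F_\lambda(x,v)\ge2\omega(\tau_\lambda)\ge\tau_\lambda^2/2,$$
because $\omega$ is increasing and $\omega(s)\ge s^2/4$ on $[0,1]$. Integration proves (8).

#### 5.5.2 Round bodies

We use a weighted form of the volumetric barrier of Vaidya (1996). As in Lee and Sidford (2014), the weights are optimized, and as in Lee et al. (2015), a multiple of the identity is added inside the determinant. The identity term lets a Euclidean regularizer handle all slacks above a scale $\rho$, so that the determinant only pays for smaller slacks.

**Step 1: The construction.** Put $\rho=\kappa/\sqrt d$ and $K^\circ=\{a:h(a)\le1\}$. The set $K^\circ$ is compact, and it lies in $B$ because $B\subseteq K$. For $0<\lambda\le\rho$, $a\in K^\circ$ and $y\in K$, let
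$$c_a(y)=\frac{\rho\,a}{1+\lambda-\langle a,y\rangle}.$$
Define
$$\Psi_\lambda(y)=\sup_w\Big\{\log\det\Big(I_d+\sum_aw_a\,c_a(y)c_a(y)^\top\Big)-\sum_aw_a\Big\},\tag{9}$$
where $w$ ranges over finitely supported nonnegative functions on $K^\circ$. The regularizer is
$$R(y)=\frac12\int_0^\rho\Psi_\lambda(y)\,d\lambda+\frac{|y|^2}\rho.$$

**Step 2: The range.** Taking $w=0$ shows that $\Psi_\lambda\ge0$. Let $m=\sum_aw_a$. We have $|c_a(y)|\le\rho/\lambda$, so the arithmetic–geometric mean inequality bounds the objective in (9) by
$$d\log\Big(1+\frac{m\rho^2}{d\lambda^2}\Big)-m\ \le\ 2d\log\frac\rho\lambda+d\log\Big(1+\frac md\Big)-m\ \le\ 2d\log\frac\rho\lambda.\tag{10}$$
Since $\int_0^\rho\log(\rho/\lambda)\,d\lambda=\rho$, we conclude that
$$0\le R\le d\rho+\kappa^2/\rho=2\kappa\sqrt d.$$
As a supremum of continuous functions, $\Psi_\lambda(y)$ is lower semicontinuous in $(\lambda,y)$. So the integral is well defined, and $R$ is lower semicontinuous by Fatou's lemma.

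**Step 3: The optimal weights.** Fix $\lambda$ and abbreviate $c_a=c_a(x)$. At $y=x$, the objective in (9) has the form $\log\det(I_d+mQ)-m$, where $Q$ ranges over the compact set $\operatorname{conv}\{c_ac_a^\top:a\in K^\circ\}$. By the first expression in (10), the objective tends to $-\infty$ as $m\to\infty$, uniformly in $Q$. The supremum is therefore attained by some finitely supported $w$.

Put $M=I_d+\sum_aw_ac_ac_a^\top$. Differentiating with respect to a single weight gives optimality conditions of the type of Kiefer and Wolfowitz (1960):
$$c_a^\top M^{-1}c_a\le1\quad\text{for all }a\in K^\circ,\qquad\text{with equality if }w_a>0.\tag{11}$$

**Step 4: The curvature at one scale.** For a real vector $\zeta$ indexed by the support of $w$, let
$$\phi(\zeta)=\log\det\Big(I_d+\sum_aw_ae^{\zeta_a}c_ac_a^\top\Big).$$
By the Cauchy–Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\zeta$. Hence $\phi$ is convex. By (11), $\partial_a\phi(0)=w_ac_a^\top M^{-1}c_a=w_a$. Therefore
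$$\phi(\zeta)\ge\phi(0)+\sum_aw_a\zeta_a.$$

Put $s_a=\langle c_a,v\rangle/\rho$. Since $x\pm v\in K$, we have $|s_a|<1$, and $c_a(x\pm v)=c_a/(1\mp s_a)$. Using the same weights $w$ in (9) at the points $x\pm v$ gives
$$\Psi_\lambda(x\pm v)\ge\Psi_\lambda(x)-2\sum_aw_a\log(1\mp s_a).$$
We add these two inequalities and use $-\log(1-s^2)\ge s^2$ to obtain
$$\frac12\Delta\Psi_\lambda(x,v)+\frac{|v|^2}{\rho^2}\ \ge\ \sum_aw_as_a^2+\frac{|v|^2}{\rho^2}\ =\ \frac{v^\top Mv}{\rho^2}.\tag{12}$$
In particular $\Delta\Psi_\lambda\ge0$ for every admissible pair $x,v$. So $R$ is midpoint convex and, being lower semicontinuous, convex.

Now take $b=g/h\in K^\circ$, so that $c_b=\rho g/(S+\lambda h)$. By Cauchy–Schwarz and (11),
$$\rho^2\tau_\lambda^2=\langle c_b,v\rangle^2\le(c_b^\top M^{-1}c_b)(v^\top Mv)\le v^\top Mv.$$
Thus the left side of (12) is at least $\tau_\lambda^2$.

**Step 5: Combining the scales.** The second difference of $|y|^2/\rho$ is $2|v|^2/\rho$. Consequently,
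$$\Delta R(x,v)=\int_0^\rho\Big(\frac12\Delta\Psi_\lambda(x,v)+\frac{|v|^2}{\rho^2}\Big)d\lambda+\frac{|v|^2}\rho\ \ge\ \int_0^\rho\tau_\lambda^2\,d\lambda+\frac{|v|^2}\rho.$$
Since $|g|\le h$, we have $\tau_\lambda\le|v|/\lambda$, and so $\int_\rho^\infty\tau_\lambda^2\,d\lambda\le|v|^2/\rho$. It follows that $\Delta R(x,v)\ge\int_0^\infty\tau_\lambda^2\,d\lambda$, which implies (8).

#### 5.5.3 Symmetric polytopes

Let $z_1,\dots,z_N$ be the vertices. We use the regularizer of exponential weights over the vertices:
$$R(y)=2\min\Big\{\sum_jp_j\log(Np_j):\ p\text{ a probability vector},\ \sum_jp_jz_j=y\Big\}.$$
It is convex and takes values in $[0,2\log N]$. It is lower semicontinuous because the set of probability vectors is compact.

Let $p^\pm$ attain the minimum at $x\pm v$, and put $p=(p^++p^-)/2$ and $e=(p^+-p^-)/2$. Then $p$ is feasible at $x$. Using $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$ for $|s|\le1$, we get
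$$\Delta R(x,v)\ge2\sum_{j:\,p_j>0}\frac{e_j^2}{p_j}.$$

Let $\ell_j=h-\langle g,z_j\rangle$. By symmetry, $0\le\ell_j\le2h$. Also $\sum_jp_j\ell_j=S$ and $\sum_je_j\ell_j=-\langle g,v\rangle$, and $e_j=0$ whenever $p_j=0$. Cauchy–Schwarz gives
$$\langle g,v\rangle^2\le\Big(\sum_{j:\,p_j>0}\frac{e_j^2}{p_j}\Big)\Big(\sum_jp_j\ell_j^2\Big)\le hS\,\Delta R(x,v).$$
This implies (4) and completes the proof of Lemma 11. ∎

## 6 Summary and Open Questions

We have determined the worst-case regret and sample complexity of bounded convex losses, up to absolute constants, as functions of the dimension, the roundness and the horizon. The factor $\sqrt{\log T}$ in the classical bound is never needed. On round bodies of high dimension, bounded convex losses can be polynomially harder than bounded linear ones.

The rate $r(d,\kappa,T)$ describes the worst $\kappa$-round body, and particular bodies can be much easier, as the $\ell_1$ ball shows. Is there a geometric quantity that determines $V_T(K)$ for every individual $K$?

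We have also not addressed running time. Theorem 7(d) needs one projection and one support-function evaluation per round. Theorem 7(a) needs one convex minimization involving a one-dimensional integral of the barrier. The regularizer for Theorem 7(b), however, optimizes over the entire polar body. Can its rate be attained in polynomial time from a membership oracle?

## References

J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008a.

J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008b.

K. Antonakopoulos, E. V. Belmega and P. Mertikopoulos. Online and stochastic optimization beyond Lipschitz continuity: A Riemannian approach. *ICLR*, 2020.

S. Bubeck. *Introduction to Online Optimization*. Lecture notes, Princeton University, 2011.

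N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.

T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

E. Hazan, T. Koren and K. Y. Levy. Logistic regression: Tight bounds for stochastic and online optimization. *COLT*, 2014.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore. *Bandit Convex Optimisation*. arXiv:2402.06535, 2024.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

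Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 2021.

H. Narayanan and A. Rakhlin. Random walk approach to regret minimization. *NeurIPS*, 2010.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

E. Neyman and T. Roughgarden. No-regret learning with unbounded losses: The case of logarithmic pooling. *NeurIPS*, 2023.

L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

A. Rakhlin and K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv:1501.07340, 2015.

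P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

Y. Zhou, V. S. Portella, M. Schmidt and N. Harvey. Regret bounds without Lipschitz continuity: Online learning with relative-Lipschitz losses. *NeurIPS*, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proof of Lemma 1

Fix $i$ and all signs other than $\sigma_i$. Let $P_+$ and $P_-$ be the joint laws of the sample and the estimator's random seed when $\sigma_i=1$ and $\sigma_i=-1$, respectively. The law of one observation changes only on the atoms $(i,1)$ and $(i,-1)$. By additivity of relative entropy,
$$\mathrm{KL}(P_+\|P_-)=\frac{Tq}k\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4Tq\beta^2}k\le\frac14.$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{1/8}<1/2$. Hence
$$P_+(y_i\le0)+P_-(y_i\ge0)\ge\frac12.$$
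Averaging over all the signs gives $\Pr(\sigma_iy_i\le0)\ge1/4$. Summing over $i$ proves the lemma. ∎
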